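# Approximating Polytopes by Polytopes with Small Descent Bases, with Application to the Assignment Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The basis descent method of Tseng minimizes a convex function over a polytope by line searches along a fixed finite set of directions. This set must contain every edge direction of the polytope, so it is often exponentially large. We ask whether it can be made small by passing to a nearby polytope. In general it cannot: there is a $d$-dimensional polytope with at most $4d$ facets such that every polytope approximating it within a factor $D$ has at least $\frac12\exp(cd/D^2)$ edge directions, however many vertices and facets that polytope has. In the other direction, consider a convex function, supported on a cube and suitably normalized, whose conjugate is twice continuously differentiable with Hessians close to a cone generated by $b$ rank-one matrices. We show that its unit level set is approximated by a polytope whose number of edge directions is polynomial in $b$, the dimension and the inverse accuracy. It follows that the polytope of $n\times n$ doubly stochastic matrices, which has at least $n!(n-1)!/2$ edge directions, is approximated within a factor $1+\varepsilon$, $0<\varepsilon\le1$, by a polytope with only $\exp(O(\varepsilon^{-2}\log^4 n))$ edge directions. For $1/n\le\varepsilon\le1/4$, a dependence exponential in $1/(\varepsilon\log(1/\varepsilon))$ is unavoidable.

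KEY WORDS: Basis descent, edge direction, polyhedral approximation, Gaussian comparison, assignment polytope.

## 1. Introduction

In [Tse89], Tseng extended coordinate descent from boxes to general polyhedral sets. The role of the coordinate vectors is played by a *basis for the contingent cones*, that is, a finite set of vectors from which the cone of feasible directions at every point can be generated. The resulting method searches along all the basis vectors in an almost cyclic order, so it is useful only if the basis is small. For a polytope, the least size of a basis is the number of edge directions. This number also governs the complexity of convex combinatorial optimization [OnR04].

When the basis is too large, the remedy proposed in [Tse89] is to generate directions as they are needed. We consider a different one. Can the feasible set be replaced by a nearby polytope that has a small basis?

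Polytopes with few edge directions form a rich class. It contains the polytopes with few vertices, the zonotopes with few generators, and all polymatroids, and it is closed under linear maps and under Minkowski sums of few terms. Approximation by some of its subclasses is well understood. Barvinok [Bar14] obtained nearly optimal bounds for approximating symmetric bodies by polytopes with few vertices (see [HuR26] for centered bodies that are not symmetric). Schneider [Sch01] showed that zonotopes cannot approximate the $d$-dimensional cross-polytope within a factor smaller than order $\sqrt d$. Lower bounds are also known for approximation by projections of polytopes with few facets [LRT14], but these cannot apply to a set that has few facets itself, as the feasible sets of [Tse89] do. We know of no earlier bounds, in high dimension, for the whole class.

Our first result is negative. For a suitable $d\times 2d$ matrix $A$, every polytope that approximates $\{p\in[-1,1]^{2d}\mid Ap=0\}$ within a factor $D$ has at least $\frac12\exp(cd/D^2)$ edge directions. A basis of polynomial size therefore forces $D$ to be at least of order $\sqrt{d/\log d}$, while an ellipsoid already achieves $\sqrt d$. The proof rests on the observation that the hypothesis of the Sudakov–Fernique inequality needs to be checked only along the edges of a polytope.

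Our second result is a method for constructing approximations. Choné and Le Meur [ChL01] observed that limits of convex piecewise linear functions, with kinks in prescribed directions, satisfy extra inequalities on their Hessians (see [Mir16] for one way around this in the plane). We prove a quantitative converse in every dimension: if the Hessians of a function lie in the cone generated by the matrices $uu^T$, $u\in U$, then the function can be approximated, with convexity preserved, at the cost of a polynomial enlargement of $U$. The search for a polytope with a small basis thus becomes a search for a smooth convex function.

Our third result applies this method to the assignment polytope. Its edge directions correspond to the cycles of the complete bipartite graph. We show that a quasi-polynomial number of directions suffices for any fixed accuracy. It is classical that short augmenting paths yield nearly optimal matchings [HoK73], but that fact does not produce a polytope on which a small set of directions certifies optimality exactly, for every differentiable convex cost. Nor can such a polytope be found among those with few vertices (see Sec. 6.2).

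The paper is arranged as follows. Sec. 2 defines the problem. Sec. 3 proves the comparison inequality and Sec. 4 derives the lower bound from it. Sec. 5 gives the general construction and Sec. 6 treats the assignment polytope. Three technical lemmas are proved in the appendices.

Throughout, $\|\cdot\|$ is the Euclidean norm (the Frobenius norm for matrices), $e^i$ is the $i$-th coordinate vector, and $\mathbf E$ denotes expectation. The letters $c$ and $C$ stand for positive universal constants whose values may change from line to line. The conjugate of a convex function $g$ is $g^*$, and $\sigma_Q(y)=\max_{x\in Q}\langle x,y\rangle$ is the support function of $Q$. For a finite set $U$ of vectors we write
$$\mathcal C(U)=\Big\{\sum_{u\in U}w_u\,uu^T \;\Big|\; w_u\ge0\Big\}.$$

## 2. Problem Description

Let $Q$ be a polytope, and for $p\in Q$ let $K(p)$ be the cone of feasible directions at $p$. Following [Tse89], a finite set $U$ is a *basis* for $K(Q)$ if each $K(p)$ is generated by a subset of $U\cup(-U)$. Let $\beta(Q)$ be the number of edge directions of $Q$, with parallel edges counted once.

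**Fact 1.**

(a) $U$ is a basis for $K(Q)$ if and only if it contains a nonzero vector parallel to each edge of $Q$.

(b) $\beta(TQ)\le\beta(Q)$ for every affine map $T$.

(c) $\beta(Q\cap H)\le\beta(Q)^2$ for every closed half-space $H$.

**Proof.** The extreme rays of $K(v)$ at a vertex $v$ are given by the edges at $v$. If $p$ is in the relative interior of a face, then $K(p)$ is the sum of the cones $K(v)$ over the vertices of that face. This proves (a).

Feasible directions of $TQ$ are images of feasible directions of $Q$, so the image of a basis is a basis, as noted in [Tse89, Sec. 4]. This proves (b).

An edge of $Q\cap H$ either lies in an edge of $Q$, or is cut from a two-dimensional face of $Q$ by the boundary of $H$. In the second case its direction is determined by two edge directions of that face. Since $b+\binom b2\le b^2$, part (c) follows. **Q.E.D.**

We call a polytope $Q$ a *$D$-approximation* of a polytope $P$ if, for some $z\in Q$,
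$$Q\subseteq P\subseteq z+D(Q-z). \tag{2.1}$$
This relation is preserved by affine maps. For every convex function $q$ that is finite and continuous on $P$, it implies
$$\min_Q q-\min_P q\le(1-1/D)\big(q(z)-\min_P q\big).$$
[Evaluate $q$ at $z+(p^*-z)/D$, where $p^*$ minimizes $q$ over $P$.] Thus, when $D$ is near 1, minimizing over $Q$ nearly solves the original problem, and the same $Q$ serves for every cost. Our problem is to determine how small $\beta(Q)$ can be, given $P$ and $D$.

## 3. A Comparison Inequality Along the Edges

The edge directions of a polytope appear in the second derivatives of its support function.

**Fact 2.** Let $U$ be a basis for $K(Q)$, let $\gamma$ be a standard Gaussian vector, and let $\tau>0$. Then $F(y)=\mathbf E\,\sigma_Q(y+\tau\gamma)$ is smooth and $\nabla^2F(y)\in\mathcal C(U)$ for all $y$.

**Proof.** The gradient of $\sigma_Q$ equals $v$ in the interior of the normal cone at a vertex $v$. It jumps by $v'-v$ across the normal cone of an edge $[v,v']$, and this cone is orthogonal to $v'-v$. Hence the distributional Hessian of $\sigma_Q$ is the sum, over the edges, of $(v'-v)(v'-v)^T/\|v'-v\|$ times the surface measure on the normal cone of the edge. Convolve with the Gaussian density and use Fact 1 (a). **Q.E.D.**

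The Sudakov–Fernique inequality requires the variance condition below for the differences of all pairs of vertices. Its standard proof by interpolation (see [Cha05]), combined with Fact 2, shows that adjacent pairs are enough.

**Proposition 1.** Let $U$ be a basis for $K(Q)$, and let $Z_0,Z_1$ be centered Gaussian vectors satisfying $\mathbf E\langle u,Z_0\rangle^2\le\mathbf E\langle u,Z_1\rangle^2$ for all $u\in U$. Then
$$\mathbf E\,\sigma_Q(y+Z_0)\le\mathbf E\,\sigma_Q(y+Z_1),\qquad\forall\,y.$$

**Proof.** Take $Z_0$ and $Z_1$ independent, with covariance matrices $\Sigma_0$ and $\Sigma_1$, and let $Z_t=\sqrt{1-t}\,Z_0+\sqrt t\,Z_1$. The function $F$ of Fact 2 has bounded first and second derivatives, so Gaussian integration by parts gives
$$\frac{d}{dt}\,\mathbf E F(y+Z_t)=\frac12\,\mathbf E\operatorname{tr}\big[(\Sigma_1-\Sigma_0)\nabla^2F(y+Z_t)\big],\qquad 0<t<1.$$
The right hand side is nonnegative, because $\nabla^2F\in\mathcal C(U)$ and $u^T(\Sigma_1-\Sigma_0)u\ge0$ for $u\in U$. Integrate over $t$ and let $\tau\to0$. **Q.E.D.**

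## 4. A Polytope Far from All Polytopes with Small Bases

We use three classical results.

(i) (Kashin [Kas77].) There is a universal $\alpha\in(0,1)$ such that, for every $d$ and $n=2d$, some $d$-dimensional subspace $S$ of $\mathbb R^n$ satisfies $\|u\|_1\ge2\sqrt{\alpha n}\,\|u\|$ for all $u\in S$.

(ii) (Vaaler [Vaa79].) The section of $[-1,1]^n$ by any $d$-dimensional subspace has volume at least $2^d$.

(iii) (Urysohn; see [Pis89].) For a convex body $P$ in a Euclidean space and a standard Gaussian vector $Z$ in that space, $\mathbf E\,\sigma_P(Z)$ is at least $\mathbf E\|Z\|$ times the radius of a ball with the same volume as $P$.

**Proposition 2.** Let $S$ be as in (i) and let $P=S\cap[-1,1]^{2d}$. Every $D$-approximation $Q$ of $P$ satisfies
$$\beta(Q)\ge\tfrac12\exp(cd/D^2).$$

**Proof.** Let $U\subset S$ be a basis for $K(Q)$ consisting of $b=\beta(Q)$ unit vectors. For $u\in U$ let $J_u=\{i\mid u_i^2\ge\alpha/n\}$. Then
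$$2\sqrt{\alpha n}\le\|u\|_1\le\sqrt{|J_u|}+\sqrt{\alpha n},$$
so $|J_u|\ge\alpha n$.

Draw $r=\lceil 8\alpha^{-1}\log(2b)\rceil$ indices $i_1,\dots,i_r$ independently and uniformly from $\{1,\dots,n\}$. By the Chernoff bound, the probability that fewer than $\alpha r/2$ of them fall in a given $J_u$ is at most $e^{-\alpha r/8}\le 1/(2b)$. We can therefore fix the indices so that
$$\sum_{k=1}^r u_{i_k}^2\ge\frac{\alpha^2r}{2n},\qquad\forall\,u\in U. \tag{4.1}$$

Let $Z_0$ be a standard Gaussian vector in $S$, and let
$$Z_1=\alpha^{-1}\sqrt{2n/r}\;\sum_{k=1}^r\gamma_k e^{i_k},$$
where the $\gamma_k$ are independent standard Gaussian variables. By (4.1), Proposition 1 applies. Since $Q$ lies in the cube,
$$\mathbf E\,\sigma_Q(Z_0)\le\mathbf E\,\sigma_Q(Z_1)\le\mathbf E\|Z_1\|_1\le\alpha^{-1}\sqrt{2nr}\le C\sqrt{d\log(2b)}.$$
Since $Z_0$ is centered, (2.1) gives $\mathbf E\,\sigma_P(Z_0)\le D\,\mathbf E\,\sigma_Q(Z_0)$. On the other hand, a $d$-dimensional ball of volume $2^d$ has radius at least $c\sqrt d$, so (ii) and (iii) give $\mathbf E\,\sigma_P(Z_0)\ge cd$. Hence $\log(2b)\ge cd/D^2$. **Q.E.D.**

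Among symmetric polytopes this bound is nearly the largest possible. Theorem 1.1 of [Bar14] implies that every symmetric $d$-dimensional polytope has a $D$-approximation with at most $8\binom{d+k}{k}$ vertices, provided that $D^k\ge6\binom{d+k}{k}^{1/2}$. For $C\le D\le\sqrt d$, the choice $k=\lceil Cd/D^2\rceil$ gives $\log\beta(Q)\le C(d/D^2)\log D$. Thus the exponent in Proposition 2 is sharp, in this range, up to the factor $\log D$.

## 5. From Smooth Functions to Polytopes with Small Bases

We now show that Fact 2 has an approximate converse. Let $U$ be a set of $b\ge1$ unit vectors in $\mathbb R^d$, let $0<\delta\le1/2$, and put
$$\eta=(\delta/d)^4/40. \tag{5.1}$$
We make the following assumptions about a function $g:\mathbb R^d\to[0,\infty]$.

**Assumption A.**

(a) $g$ is closed and convex, its effective domain lies in $[-1,1]^d$, and $g(x^0)\le1/2$ for some $x^0$.

(b) $F=g^*$ is twice continuously differentiable.

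(c) For every $y$, the distance from $\nabla^2F(y)$ to $\mathcal C(U)$ is at most $\eta\operatorname{tr}\nabla^2F(y)$.

**Proposition 3.** Under Assumption A, let $L=\{x\mid g(x)\le1\}$. There is a polytope $Q$ such that
$$L\subseteq Q\subseteq L+6\delta[-1,1]^d,\qquad \beta(Q)\le(bd/\delta)^C.$$

**Proof.** Let $X=[-1/\delta,1/\delta]^d$. By Lemma 1 in Appendix A, followed by Lemma 2 in Appendix B, there is a convex function $\Phi$ with
$$F\le\Phi\le F+\delta\quad\text{on }X, \tag{5.2}$$
which is affine on each cell of the subdivision of $X$ by a family $\mathcal A$ of at most $(bd/\delta)^C$ hyperplanes. We include in $\mathcal A$ the hyperplanes that bound $X$. Define
$$Q=\{x\mid\langle x,y\rangle\le\Phi(y)+1,\ \forall\,y\in X\}.$$
It suffices to impose these inequalities at the vertices of the subdivision, so $Q$ is polyhedral.

For $x\in L$ we have $\langle x,y\rangle\le F(y)+g(x)\le\Phi(y)+1$ on $X$, so $L\subseteq Q$. For $x\in Q$, the minimax theorem and (5.2) give
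$$\min_{x'}\big\{g(x')+\|x-x'\|_1/\delta\big\}=\max_{y\in X}\big\{\langle x,y\rangle-F(y)\big\}\le1+\delta.$$
A minimizer $x'$ satisfies $\|x-x'\|_1\le2\delta$ and $g(x')\le1+\delta$. By convexity, $(1-2\delta)x'+2\delta x^0$ belongs to $L$, and it differs from $x'$ by at most $4\delta$ in each coordinate. This proves the second inclusion, and shows that $Q$ is bounded.

It remains to count the edge directions, for which we may assume $d\ge2$. Let $x$ be in the relative interior of an edge with direction $u$, and let
$$T=\{y\in X\mid\langle x,y\rangle=\Phi(y)+1\}$$
be the set of constraints active at $x$. The linear span of $T$ is $u^\perp$, so the affine hull of $T$ has dimension $d-1$ or $d-2$ and determines the direction of $u$.

Now $T$ is the zero set of a nonnegative convex function that is affine on each cell. Hence $T$ is convex and is a union of faces of the subdivision. Its affine hull is that of one of these faces, so it is the intersection of one or two hyperplanes from $\mathcal A$. Therefore $\beta(Q)\le|\mathcal A|^2$. **Q.E.D.**

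Assumption A is no more restrictive than it must be: every polytope $Q\subseteq[-1,1]^d$ with basis $U$ is the set $L$ of some $g$ that satisfies it. [Take $F(y)=\mathbf E\,\sigma_Q(y+\gamma/d)-\mathbf E\,\sigma_Q(\gamma/d)$ and $g=F^*$. Then $F(0)=0$ and $\sigma_Q-1\le F\le\sigma_Q$, so $\min g=0$, $g\le1$ on $Q$, and $g=\infty$ outside $Q$. Parts (b) and (c) follow from Fact 2.]

## 6. Application to the Assignment Polytope

For $n\ge2$, let $P_n$ be the set of nonnegative $n\times n$ matrices whose row and column sums all equal 1. We regard the rows and columns as the $2n$ nodes of a complete bipartite graph, and the entries as its arcs, directed from rows to columns. We write $a\ni i$ when arc $a$ meets node $i$. The edge directions of $P_n$ are the signed incidence vectors of the cycles of this graph. Counting only the Hamiltonian cycles gives $\beta(P_n)\ge n!(n-1)!/2$.

### 6.1. A Basis of Quasi-Polynomial Size

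**Proposition 4.** For every $n\ge2$ and $0<\varepsilon\le1$, the polytope $P_n$ has a $(1+\varepsilon)$-approximation $Q$ with
$$\beta(Q)\le\exp\big(C\varepsilon^{-2}\log^4n\big).$$

**Proof.** If $\varepsilon<1/n$, take $Q=P_n$, which has $n!$ vertices. Otherwise, let
$$d=n^2,\qquad\zeta=\varepsilon/5,\qquad\delta=\zeta/(6n),\qquad k=\lceil2\zeta^{-1}\log(4n^2)\rceil,$$
and let $\eta$ be given by (5.1). Put $\varphi(t)=t^k/(4n)$ and $S_i(x)=\sum_{a\ni i}x_a^{1+1/k}$. For $x\in[0,1]^d$ define
$$g(x)=\sum_i\varphi(S_i(x))+\frac1{2n^2}\sum_a\big[1+x_a\log x_a+(1-x_a)\log(1-x_a)\big],$$
and let $g=\infty$ elsewhere. Each bracket lies in $[0,1]$ and $g(0)=1/2$, so Assumption A (a) holds.

The function $g$ is essentially smooth, has a bounded domain, and has a positive definite Hessian on $(0,1)^d$. By [Roc70, Theorem 26.5], $\nabla g$ maps $(0,1)^d$ one-to-one onto $\mathbb R^d$, with inverse $\nabla g^*$. The inverse function theorem then gives Assumption A (b), and shows that the Hessians of $g^*$ are the matrices $H=\nabla^2g(x)^{-1}$, $x\in(0,1)^d$.

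We next choose $U$ so that Assumption A (c) holds. Fix $x\in(0,1)^d$, and let $\theta_a$ and $\theta_a'$ be the first and second derivatives of $t^{1+1/k}$ at $t=x_a$. Let $N$ be the arc-node incidence matrix. The nonzero entries in each column of $N$ have the same sign, so differentiation gives
$$\nabla^2g(x)=\Theta\big(W^{-1}+N\Lambda^{-1}N^T\big)\Theta.$$
Here $\Theta$, $W$ and $\Lambda$ are diagonal with entries $\theta_a$, $w_a$ and $\lambda_i$, where, for $a=(i,j)$,
$$\frac1{\lambda_i}=\varphi''(S_i),\qquad\frac{\theta_a^2}{w_a}=\big(\varphi'(S_i)+\varphi'(S_j)\big)\theta'_a+\frac1{2n^2x_a(1-x_a)}.$$
Since $\theta_a^2/\theta_a'=(k+1)x_a^{1+1/k}$ and $t\varphi''(t)=(k-1)\varphi'(t)$, every node $i$ satisfies
$$\sum_{a\ni i}w_a\le\frac{(k+1)S_i}{\varphi'(S_i)}=(k^2-1)\lambda_i.$$

Apply Lemma 3 in Appendix C with $\ell_0=\lceil2k^2\log(32k^{10}/\eta)\rceil$. It shows that $H$ is within $\frac\eta2\operatorname{tr}H$ of a nonnegative combination of matrices $uu^T$, in which each $u$ is a unit vector with at most $\ell_0$ nonzero coordinates and the weights sum to at most $\operatorname{tr}H$. Let $U$ be an $(\eta/4)$-net in the set of such vectors, with $b=|U|\le(12n^2/\eta)^{\ell_0}$. This set does not depend on $x$. Replacing each $u$ by a nearest point of $U$ changes $uu^T$ by at most $\eta/2$. Thus Assumption A (c) holds.

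Let $Q_0$ be the polytope given by Proposition 3. Since $\varepsilon\ge1/n$, both $\log k$ and $\log(1/\eta)$ are at most $C\log n$. Hence $\ell_0\le C\varepsilon^{-2}\log^3n$ and
$$\log\beta(Q_0)\le C\varepsilon^{-2}\log^4n. \tag{6.1}$$

On $P_n$ we have $S_i\le1$ and so $g\le1$. Thus $P_n\subseteq L\subseteq Q_0$. For $x\in L$ we have $S_i(x)^k\le4n$, and Hölder's inequality gives
$$\sum_{a\ni i}x_a\le n^{1/(k+1)}S_i(x)^{k/(k+1)}\le(4n^2)^{1/(k+1)}\le1+\zeta.$$
Consequently every matrix in $Q_0$ has entries at least $-\zeta/n$, and row and column sums at most $1+2\zeta$.

For a matrix $x$ with row sums $r_i$, column sums $s_j$ and total sum $m$, define
$$(Tx)_{ij}=x_{ij}-\frac{r_i-1}{n}-\frac{s_j-1}{n}+\frac{m-n}{n^2}.$$
The affine map $T$ fixes $P_n$ pointwise, and all row and column sums of $Tx$ equal 1. Let $Q_1$ be the intersection of $Q_0$ with the half-space $m\ge n$. For $x\in Q_1$, the entries of $Tx$ are at least $-5\zeta/n=-\varepsilon/n$. If $z$ is the matrix with all entries $1/n$, this means that
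$$P_n\subseteq TQ_1\subseteq z+(1+\varepsilon)(P_n-z).$$
Hence $Q=z+(TQ_1-z)/(1+\varepsilon)$ is a $(1+\varepsilon)$-approximation of $P_n$. By Fact 1, $\beta(Q)\le\beta(Q_0)^2$, and (6.1) completes the proof. **Q.E.D.**

The same bound holds for every affine image of $P_n$. Examples are the transportation polytopes with integer supplies and demands of total $n$, and the matching polytopes of bipartite graphs with at most $n/2$ nodes on each side.

### 6.2. Dependence on the Accuracy

We use the following consequence of Talagrand's convex distance inequality for permutations [Tal95, Theorem 5.1]. If $\pi$ is a uniformly random permutation matrix, $\|u\|=1$, and $M$ is a median of $\langle u,\pi\rangle$, then
$$\Pr\big(|\langle u,\pi\rangle-M|\ge t\big)\le4e^{-t^2/64}. \tag{6.2}$$
[Apply that theorem with the weights $2\max_j|u_{ij}|$, whose squares sum to at most 4.]

**Proposition 5.** Let $1/n\le\varepsilon\le1/4$. Every $(1+\varepsilon)$-approximation $Q$ of $P_n$ satisfies
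$$\beta(Q)\ge\tfrac12\exp\Big(\frac{c}{\varepsilon\log(1/\varepsilon)}\Big).$$

**Proof.** Let $m=\lfloor1/\varepsilon\rfloor$ and $b=\beta(Q)$. Let $\bar P$ and $\bar Q$ be the projections of $P_n$ and $Q$ onto the leading $m\times m$ block. Then $\bar P$ contains $P_m$ and is the convex hull of a set of partial permutation matrices. Also, $\bar Q$ is a $(1+\varepsilon)$-approximation of $\bar P$, and $K(\bar Q)$ has a basis $U$ of at most $b$ unit vectors.

Let $\pi$ be a random $m\times m$ permutation matrix, and let $\pi'$ be obtained by shifting its columns cyclically. Both are uniformly distributed, and together they form a Hamiltonian cycle of the block. By (6.2) and a union bound, we can fix $\pi$ so that
$$|\langle u,\pi-\pi'\rangle|\le\kappa:=16\sqrt{\log(16b)},\qquad\forall\,u\in U.$$
Let $\nu=4\log(m+1)$, $\lambda=(\nu m)^{-1/2}$ and $y=\pi+\pi'$. Let $Z_1$ have independent centered Gaussian entries of variance $\lambda^2$, and let $Z_0=(\lambda/\kappa)\gamma_0(\pi-\pi')$, where $\gamma_0$ is a standard Gaussian variable. By Proposition 1,
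$$\mathbf E\,\sigma_{\bar Q}(y+Z_0)\le\mathbf E\,\sigma_{\bar Q}(y+Z_1)\le\mathbf E\,\sigma_{\bar P}(y+Z_1). \tag{6.3}$$

To bound the right hand side, we count the partial permutation matrices $x$ with $\langle y,x\rangle=m-j$. For $j=0$ there are two. For $j\ge1$, such a matrix is determined by the $j$ rows and $j$ columns that its cycle arcs leave uncovered, together with its entries in those rows. [The rest of the cycle is a union of paths, which has at most one perfect matching.] So there are at most $(m+1)^{3j}$ of them. By Jensen's inequality,
$$\mathbf E\,\sigma_{\bar P}(y+Z_1)\le\frac1\nu\log\sum_xe^{\nu\langle y,x\rangle+\nu^2\lambda^2m/2}\le m+\frac{\log3}{\nu}+\frac12\le m+1.$$

To bound the left hand side, let $y'=y+t(\pi-\pi')$ for a scalar $t$. Then $\sigma_{\bar P}(y')\ge m(1+|t|)$, while $\langle z,y'\rangle\ge-m|t|$ for all $z\in\bar P$. Hence (2.1) gives
$$(1+\varepsilon)\,\sigma_{\bar Q}(y')\ge m+(1-\varepsilon)m|t|.$$
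Substituting both estimates in (6.3), we obtain
$$m+(1-\varepsilon)\,m\,(\lambda/\kappa)\,\mathbf E|\gamma_0|\le(1+\varepsilon)(m+1)\le m+3.$$
Therefore $\kappa^2\ge cm^2\lambda^2=cm/\nu$, which is the asserted bound. **Q.E.D.**

Inequality (6.2) also shows that the polytope of Proposition 4 must have exponentially many vertices. [Let $Q$ be a $D$-approximation of $P_n$ with $v$ vertices, and let $y=\pi-\mathbf E\pi$ for a random $n\times n$ permutation matrix $\pi$. Each vertex has norm at most $\sqrt n$, so $n-1=\mathbf E\,\sigma_{P_n}(y)\le D\,\mathbf E\,\sigma_Q(y)\le CD\sqrt{n\log(2v)}$.]

Propositions 4 and 5 leave a gap between the powers $\varepsilon^{-2}$ and $\varepsilon^{-1}$ in the exponent. They also do not decide whether a basis of polynomial size suffices for fixed $\varepsilon$. Finally, our results concern only the size of the basis, and we make no claim about the cost of a line search over $Q$.

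## Appendix A.

The following lemma replaces the approximate representation in Assumption A (c) by an exact one, with integer directions and Lipschitz weights.

**Lemma 1.** Under Assumption A, there is a twice continuously differentiable function $F_1$ on $\mathbb R^d$ such that $F\le F_1\le F+\delta/2$ on $[-1/\delta,1/\delta]^d$ and
$$\nabla^2F_1(y)=\sum_{u\in U_1}w_u(y)\,uu^T,\qquad\forall\,y,$$
where $U_1\subset\mathbb Z^d$ and $w_u\ge0$. The cardinality of $U_1$, the norms $\|u\|_1$, and the suprema and Lipschitz constants of the $w_u$ are all at most $(bd/\delta)^C$.

**Proof.** Let $t(y)=\operatorname{tr}\nabla^2F(y)$. Write the point of $\mathcal C(U)$ nearest to $\nabla^2F(y)$ as $\sum_u\omega_u(y)uu^T$, using the nonnegative coefficient vector of least norm. The $\omega_u$ are measurable, and taking traces gives $\sum_u\omega_u\le(1+\sqrt d\,\eta)t\le2t$.

Let $M=\lceil\sqrt d/\eta\rceil$, and let $\hat u\in\mathbb Z^d$ be obtained by rounding the coordinates of $Mu$ toward zero. Then $\|uu^T-M^{-2}\hat u\hat u^T\|\le2\eta$, so
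$$\nabla^2F=\sum_{u\in U}M^{-2}\omega_u\,\hat u\hat u^T+R,\qquad\|R\|\le5\eta t. \tag{A.1}$$

Let $\tau=\delta/(4d)$, and let a tilde denote convolution with the density $\phi(y)=(2\tau)^{-d}e^{-\|y\|_1/\tau}$. By Assumption A (a), $|\partial_iF|\le1$. Together with Jensen's inequality this gives $F\le\tilde F\le F+\delta/4$. Since $|\partial_i\phi|=\phi/\tau$ almost everywhere, integration by parts gives $\tilde t\le d/\tau$. For the same reason, if $|f|\le\kappa t$, then $\tilde f$ is bounded by $\kappa d/\tau$ and is Lipschitz with constant $\kappa d/\tau^2$ in the norm $\|\cdot\|_1$. This applies to each $\omega_u$ and to each entry of $R$.

In particular, the entries of $\tilde R$ are bounded in magnitude by $\mu=5\eta d/\tau$. Hence all coefficients are nonnegative in the identity
$$\tilde R+d\mu I=\sum_i(\mu+\tilde R_{ii})\,e^i(e^i)^T+\sum_{i<j}\sum_{\pm}\frac{\mu\pm\tilde R_{ij}}2\,(e^i\pm e^j)(e^i\pm e^j)^T.$$
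Let $F_1(y)=\tilde F(y)+\frac12d\mu\|y\|^2$. By (A.1), its Hessian has the required form, with $U_1$ consisting of the vectors $\hat u$, $e^i$ and $e^i\pm e^j$. On the box, the quadratic term is at most $10\eta d^4/\delta^3=\delta/4$. **Q.E.D.**

## Appendix B.

The following lemma is the main step in the construction. Its proof starts from the standard piecewise linear interpolation, in the threshold rounding form of [Lov83]. That interpolation does not preserve convexity, so we add small correction terms that move its kinks onto the directions in $U$. The algebra behind these terms is that of the parallelogram law [JoN35].

**Lemma 2.** Let $F$ be twice continuously differentiable on $\mathbb R^d$, with $\nabla^2F=\sum_{u\in U}w_uuu^T$, where $U\subset\mathbb Z^d$ and $w_u\ge0$. Let $0<\delta\le1/2$ and $X=[-1/\delta,1/\delta]^d$. Suppose that $s\ge2$ bounds $d$, $1/\delta$, $|U|$, the norms $\|u\|_1$, and the suprema and Lipschitz constants of the $w_u$. Then there is a convex function $\Phi$ with $F\le\Phi\le F+\delta/2$ on $X$, which is affine on each cell of a subdivision of $X$ by at most $s^C$ hyperplanes.

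**Proof.** *Rounding.* Let $\theta\in(0,1)$ be a mesh size, to be chosen at the end. Let $\psi$ be the piecewise linear interpolant of $t^2$ at the points of $\theta\mathbb Z$. It is even and convex, satisfies $t^2\le\psi(t)\le t^2+\theta^2$, and its slope jumps by $2\theta$ at each of these points.

Let $\xi$ be uniform on $[0,1)$. For $y\in\mathbb R^d$ and $v\in\mathbb Z^d$ put
$$Z_v=\theta\big\lfloor\langle v,y\rangle/\theta+\xi\big\rfloor,\qquad Y=(Z_{e^1},\dots,Z_{e^d}),\qquad\psi_v=\psi(\langle v,y\rangle).$$
Then $Z_0=0$, $|Z_v-\langle v,y\rangle|<\theta$ and $\mathbf EZ_v=\langle v,y\rangle$. The difference $Z_v-Z_{v'}$ is always $\langle v-v',y\rangle$ rounded either up or down to $\theta\mathbb Z$, and it has mean $\langle v-v',y\rangle$. Therefore
$$\mathbf E(Z_v-Z_{v'})^2=\psi_{v-v'}. \tag{B.1}$$

Define $\Pi(a,a')=\psi_{a+a'}+\psi_{a-a'}-2\psi_a-2\psi_{a'}$. The identity
$$(r-p-q)^2=(r-p)^2+(r-q)^2-(p-q)^2-r^2+p^2+q^2,$$
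together with (B.1), gives
$$\Pi(a,a')=-\mathbf E(Z_{a+a'}-Z_a-Z_{a'})^2. \tag{B.2}$$
The square in (B.2) never exceeds $9\theta^2$.

*Correction terms.* Fix $u\in U$. We claim that $\psi_u-\mathbf E\langle u,Y\rangle^2$ is a linear combination of at most $5s^2$ quantities $\Pi(a,a')$, with coefficients that are independent of $y$ and at most 1 in magnitude.

Write $u=a_1+\dots+a_m$, where $m=\|u\|_1$ and each $a_k$ is a signed coordinate vector. Let $x_k=a_1+\dots+a_k$ and $B(x,a)=\psi_{x+a}-\psi_x-\psi_a$. Then
$$\psi_u=\sum_k\psi_{a_k}+\sum_kB(x_{k-1},a_k).$$
Direct expansion shows that
$$2\big[B(x+a,a')-B(x,a')-B(a,a')\big]=\Pi(x+a,a')+\Pi(x+a',a)-\Pi(x,a-a')-2\Pi(a,a').$$
Apply this with $(x,a,a')=(x_{j-1},a_j,a_k)$ for all $j<k$. Up to a combination of the kind claimed, $\psi_u$ then equals
$$\sum_k\psi_{a_k}+\sum_{j<k}B(a_j,a_k).$$
By (B.1), $\mathbf E\langle a_k,Y\rangle^2=\psi_{a_k}$. Also by (B.1), $2\,\mathbf E\langle a_j,Y\rangle\langle a_k,Y\rangle$ equals $B(a_j,a_k)$ if $a_j$ and $a_k$ have opposite signs, and $B(a_j,a_k)-\Pi(a_j,a_k)$ if they have the same sign. This proves the claim.

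In this combination, replace each $\Pi(a,a')$ by $-(Z_{a+a'}-Z_a-Z_{a'})^2$, and call the result $\Gamma_u$. By (B.2),
$$\mathbf E\big[\langle u,Y\rangle^2+\Gamma_u\big]=\psi(\langle u,y\rangle),\qquad|\Gamma_u|\le45s^2\theta^2. \tag{B.3}$$

*Definition of the approximation.* Let $V$ consist of $0$, the coordinate vectors, and all subscripts that occur in the $\Gamma_u$. Then $|V|\le s^C$ and $\|v\|_1\le2s$ for $v\in V$. Write $Z=Z(y)=(Z_v)_{v\in V}$. For a parameter $\lambda>0$, define
$$\Phi_0(y)=\mathbf E\Big[F(Y)+\frac12\sum_{u\in U}w_u(Y)\,\Gamma_u\Big]+\lambda\sum_{v,v'\in V}\psi(\langle v-v',y\rangle). \tag{B.4}$$

Consider the arrangement of the hyperplanes $\langle v-v',y\rangle\in\theta\mathbb Z$, for distinct $v,v'\in V$. On each open cell, the integer parts of the numbers $\langle v,y\rangle/\theta$ are constant, and so is the order of their fractional parts. Hence $Z$ takes a fixed list of values there, with probabilities that are affine in $y$. Moreover,
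$$\Pr\big(Z(y)\ne Z(y')\big)\le\sum_{v\in V}|\langle v,y-y'\rangle|/\theta\le s^C\|y-y'\|/\theta. \tag{B.5}$$
It follows that the expectation of any function of $Z$ is continuous in $y$ and affine on each cell. In particular, this is true of $\Phi_0$.

*Convexity.* Fix $\bar y$, and let $y$ range over the open ball of radius $\theta$ about $\bar y$. Then $\|Y-\bar y\|\le2\sqrt d\,\theta$. By Taylor's theorem, the Lipschitz bounds and the second part of (B.3), the bracket in (B.4) equals
$$\ell(Y)+\frac12\sum_{u\in U}w_u(\bar y)\big[\langle u,Y\rangle^2+\Gamma_u\big]+\rho(Z),$$
where $\ell$ is affine and $|\rho(Z)|\le s^C\theta^3$. Taking expectations and using (B.3), we obtain
$$\Phi_0(y)=\ell(y)+\frac12\sum_{u\in U}w_u(\bar y)\,\psi(\langle u,y\rangle)+\Big\{\mathbf E\rho(Z)+\lambda\sum_{v,v'\in V}\psi(\langle v-v',y\rangle)\Big\}.$$
The terms outside the braces are convex. The function in braces is continuous and affine on each cell. By (B.5), $\mathbf E\rho(Z)$ is Lipschitz on the ball with constant at most $s^{C_1}\theta^2$, for a universal $C_1$. Its normal derivative therefore drops by at most $2s^{C_1}\theta^2$ across any wall of the arrangement. The normal derivative of the other term in braces rises by at least $2\lambda\theta$ across every wall.

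Take $\lambda=s^{C_1}\theta$. The function in braces is then convex across every wall, and hence convex on the ball. Since $\bar y$ was arbitrary, $\Phi_0$ is convex.

*Accuracy.* We have $\mathbf EY=y$, $\|Y-y\|\le\sqrt d\,\theta$ and $\|\nabla^2F\|\le s^C$. Together with (B.3), this shows that the expectation in (B.4) is within $s^C\theta^2$ of $F(y)$. The last term in (B.4) is at most $s^C\theta$ on $X$. Thus $|\Phi_0-F|\le s^{C_2}\theta$ on $X$, for a universal $C_2$. Take $\theta=\delta/(4s^{C_2})$ and $\Phi=\Phi_0+\delta/4$. Since $1/\theta\le s^C$, at most $s^C$ hyperplanes of the arrangement meet $X$. **Q.E.D.**

## Appendix C.

The following lemma expresses the inverse Hessians of Sec. 6.1 through sparse vectors. It uses the classical relation between electrical networks and random walks [DoS84].

**Lemma 3.** Let $N$ be the arc-node incidence matrix of an orientation of a simple graph. Let $\Theta=\operatorname{diag}(\theta_a)$, $W=\operatorname{diag}(w_a)$ and $\Lambda=\operatorname{diag}(\lambda_i)$ have positive diagonal entries, and suppose that, for some $k\ge2$,
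$$\sum_{a\ni i}w_a\le(k^2-1)\lambda_i,\qquad\forall\,i.$$
Let $H=[\Theta(W^{-1}+N\Lambda^{-1}N^T)\Theta]^{-1}$. Then, for every integer $\ell_0\ge1$, we can write $H=H'+H''$, where $H'$ is a nonnegative combination of matrices $uu^T$ in which $u$ has at most $\ell_0$ nonzero coordinates, and $H''$ is positive semidefinite with
$$\operatorname{tr}H''\le16k^{10}e^{-\ell_0/(2k^2)}\operatorname{tr}H.$$

**Proof.** Let $\Delta_i=\lambda_i+\sum_{a\ni i}w_a$ and $\Delta=\operatorname{diag}(\Delta_i)$, and let $A$ be the symmetric adjacency matrix with weights $w_a$. Then $\Lambda+N^TWN=\Delta-A$, and the Woodbury formula gives
$$\Theta H\Theta=W-WN(\Delta-A)^{-1}N^TW. \tag{C.1}$$

Consider the random walk that, at node $i$, stops with probability $\lambda_i/\Delta_i$ and otherwise crosses an arc $a\ni i$, in either direction, with probability $w_a/\Delta_i$. At each node it continues with probability at most $\rho=1-k^{-2}$, so it stops almost surely.

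For a walk $\omega=(i_0,\dots,i_\ell)$ of length $\ell\ge1$ along arcs $a_1,\dots,a_\ell$, let $s_t=\pm e^{a_t}$ according as the $t$-th arc is crossed forward or backward. Put
$$v_\omega=\sum_{t=1}^\ell s_t,\qquad\mu(\omega)=\lambda_{i_0}\lambda_{i_\ell}\,\frac{w_{a_1}\cdots w_{a_\ell}}{\Delta_{i_0}\cdots\Delta_{i_\ell}}.$$
We claim that
$$\Theta H\Theta=\frac12\sum_\omega\mu(\omega)\,v_\omega v_\omega^T. \tag{C.2}$$

Mark a stretch of one or more consecutive steps of $\omega$. Then $\mu(\omega)$ is the product of three factors. One is the product of the arc weights of the stretch, divided by the product of the $\Delta_i$ over its interior nodes. The other two are the probabilities that random walks started at the two ends of the stretch trace the two remaining parts of $\omega$ and then stop. Each of these probabilities sums to 1 over all possible remaining parts. Also, for fixed $\ell$ and $t$,
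$$\sum\big\{\mu(\omega)\ \big|\ \omega\text{ has length }\ell\text{ and }a_t=a\big\}\le2w_a\rho^{\ell-1}, \tag{C.3}$$
so all the series below converge absolutely.

Stretches of one step give $\sum_\omega\mu(\omega)\sum_ts_ts_t^T=2W$. For the terms $s_ts_{t'}^T$ with $t<t'$, mark the stretch from step $t$ to step $t'$. With the convention that $N$ is $+1$ at the tail of an arc, the sum of $w_as$ over the steps leaving node $j$ is $WNe^j$, and the sum over the steps entering node $i$ is $-WNe^i$. The walks from $i$ to $j$ between these two steps have total weight
$$\sum_{r\ge0}\big[(\Delta^{-1}A)^r\Delta^{-1}\big]_{ij}=\big[(\Delta-A)^{-1}\big]_{ij}.$$
Hence these terms sum to $-WN(\Delta-A)^{-1}N^TW$, and by symmetry so do the terms with $t>t'$. Comparison with (C.1) proves (C.2).

Multiply (C.2) by $\Theta^{-1}$ on both sides. Let $H'$ be the contribution of the walks of length at most $\ell_0$, and let $H''$ be the rest. Put $\tau=\sum_aw_a/\theta_a^2$. Since $\|\Theta^{-1}v_\omega\|^2\le\ell\sum_t\theta_{a_t}^{-2}$, inequality (C.3) shows that the walks of length $\ell$ contribute at most $\ell^2\rho^{\ell-1}\tau$ to the trace. Therefore
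$$\operatorname{tr}H''\le\tau\rho^{\ell_0/2}\sum_{\ell\ge1}\ell^2\rho^{(\ell-1)/2}\le\frac{2\tau\rho^{\ell_0/2}}{(1-\sqrt\rho)^3}\le16k^6e^{-\ell_0/(2k^2)}\tau.$$
Since $\lambda_i/\Delta_i\ge k^{-2}$, the walks of length one alone give $\operatorname{tr}H\ge k^{-4}\tau$. The two estimates prove the lemma. **Q.E.D.**
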